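# A sharp oversampling threshold for locally converting Rician noise to Gaussian noise in zero-filled magnetic resonance images

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnitude magnetic resonance (MR) images carry Rician noise, which is harder to remove than the Gaussian noise of the complex data. We determine when the Gaussian data can be computed back from the magnitudes. We consider large images in dimension $d\ge2$, with bounded mean-square signal-to-noise ratio, reconstructed from a rectangular block of k-space with zero filling along every axis. Suppose there are more than two pixels per k-space sample. Then, with high probability, the magnitudes determine the noisy complex image to any prescribed accuracy on almost all windows of any fixed size, up to one rotation or reflection of the complex plane per window. The required precision does not depend on the image size, and the recovery takes linear time. With fewer than two pixels per sample, such recovery fails for infinitely many image sizes, even from exact magnitudes. This establishes a local and stable form of the oversampling criterion of Miao, Sayre and Chapman. The positive result also covers root-sum-of-squares images from fewer than $2^{d-1}$ coils under twofold zero filling. The proof rests on a concavity property of the log-det function. The constants are not explicit.

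Keywords: MR images, Rician noise, denoising, zero filling, phase retrieval, log-det function

## 1. Introduction

An MR scanner measures Fourier coefficients, called k-space samples, with additive complex Gaussian noise. Usually only the modulus of the reconstructed image is stored. Its noise is Rician [1], so it depends on the signal and raises the apparent intensity of dark regions.

Many methods have been designed for this noise. Getreuer *et al* [2] and Chen and Zeng [3] replaced the non-convex Rician likelihood by convex models. Foi [4] constructed variance-stabilizing transformations, after which Gaussian denoisers apply approximately. Lu *et al* [5] pointed out that such transformations and bias corrections introduce errors of their own. They combined the exact likelihood with a nonlocal log-det regularization and proved that the limit points of their algorithm are critical points. When the complex data have been kept, these difficulties disappear and low-rank denoising applies directly [6]. This raises the question of whether the complex data can be recovered from the magnitudes.

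The models in [2–5] have independent pixels, and then the answer is no. However, MR images are commonly reconstructed with zero filling [7], so that there are more pixels than k-space samples. Each pixel is still Rician, but the signal and the noise are both band-limited. Our question becomes one of Fourier phase retrieval, in which the thermal noise is part of the unknown.

Hayes [8] proved generic uniqueness for this problem when $d\ge2$ and every axis is oversampled twice, that is, with $2^d$ pixels per sample. His proof factorizes the squared modulus as a polynomial; see the survey [9]. Barnett *et al* [10] showed that the problem can nevertheless be severely ill-conditioned. Miao, Sayre and Chapman [11] argued, by counting unknowns and by simulation, that any total ratio above two should suffice. This count is correct for generic frames [12]. On a Fourier grid in that range the squared modulus is generally aliased, so there is no polynomial to factorize, and we know of no proof of the criterion. Factorization is also unavailable for sums of squares from several coils.

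Our contributions are as follows. They concern large images with $d\ge2$, rectangular k-space, zero filling along every axis and bounded mean-square signal-to-noise ratio.

- We prove that any ratio above two gives stable local recovery of the noisy complex image with high probability. A zero-filling factor of $1.42$ per axis suffices in 2D, and $1.26$ suffices in 3D. No smoothness, sparsity or low-rank prior is needed.
- We prove the same for root-sum-of-squares images from fewer than $2^{d-1}$ coils, when every axis is oversampled at least twice.
- We give a linear-time algorithm that tolerates arbitrary data errors of a small root-mean-square size independent of the image size. As a result, every local, phase- and conjugation-invariant denoiser for complex data can be emulated from magnitudes.
- We show that the ratio two cannot be lowered, even for exact data and unlimited computation.

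The recovery is local, since the unknown rotation may change from window to window; a related relaxation appears in [13]. The result is theoretical. Its constants come from compactness, and the algorithm uses exhaustive search on blocks of constant size.

Several ideas are borrowed. Lemma 10 is a quantitative version of Connelly's Sard-type argument in global rigidity [14]. Lemma 12 uses Herman's subharmonicity argument [15]. The use of matroids to compute a generic rank is in the spirit of [16], and treating noise as a source of genericity is that of smoothed analysis [17]. The log-det surrogate of the rank [5, 18] serves here as a tool of proof.

Section 2 describes the noise model and some classical results. Section 3 presents the recovery model and the main theorems. Section 4 contains the stability analysis, and section 5 gives the algorithm and its application to denoising. Section 6 proves sharpness, and section 7 concludes.

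## 2. Background

### 2.1. Rician noise in zero-filled MR images

Fix $d\ge2$ and $a\in(0,1)^d$. For $b\in[0,1]^d$ write $\operatorname{vol}(b)=b_1\cdots b_d$, and put $\alpha=\operatorname{vol}(a)$. The pixel grid is $G=(\mathbb Z/m\mathbb Z)^d$, with $M=m^d$ pixels. For a vector-valued function $g$ on $G$, $\|g\|$ is its Euclidean norm and $\|g\|_G=M^{-1/2}\|g\|$.

The frequencies of $G$ form the subgroup $(m^{-1}\mathbb Z/\mathbb Z)^d$ of $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Let $P_T$ be the orthogonal projection onto the frequencies in $T\subset\mathbb T^d$. The acquired part of k-space and its enlargement are
$$S=\{\xi:|\xi_i|<a_i/2\ \ \forall i\},\qquad S^\varepsilon=\{\xi:|\xi_i|<a_i/2+\varepsilon\ \ \forall i\}.$$
The number $N$ of frequencies in $S$ satisfies $N/M\to\alpha$. Thus $1/a_i$ is the zero-filling factor of axis $i$, and $1/\alpha$ is the number of pixels per sample.

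Let $V$ and $V^\varepsilon$ be the spaces of functions $G\to\mathbb R^k$ with frequencies in $S$ and $S^\varepsilon$. For a clean image $x\in V$, the noisy image is
$$f=x+w,\qquad w=\sqrt{M/N}\times(\text{a standard Gaussian vector in }V).\tag{1}$$
Each $w(t)$ is $N(0,I_k)$, so intensities are in units of the noise level. We observe an approximation $y\ge0$ of the pointwise norm $|f|$.

For $k=2$ we identify $\mathbb R^2$ with $\mathbb C$. If $x$ is real, then $|f|=\sqrt{(x+w_1)^2+w_2^2}$ is Rician, and the model of [5] corresponds to acquiring all frequencies. The root-sum-of-squares image from $c$ coils with independent noise of equal level corresponds to $k=2c$.

Let $\Lambda=\{-L,\dots,L\}^d$, and call $t+\Lambda$ the *window* at $t$. As $m\to\infty$, the covariance of each channel of $w$ on a window tends to
$$\Big(\alpha^{-1}\int_S e^{2\pi i\xi\cdot(u-u')}\,d\xi\Big)_{u,u'\in\Lambda}.\tag{2}$$
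This matrix is positive definite, because a nonzero trigonometric polynomial cannot vanish on $S$.

### 2.2. Classical results

Call a $\nu$-dimensional subspace of $\mathbb C^A$ *uniform* if its restriction to any $\nu$ coordinates is bijective. If $|E|<\nu$, its elements vanishing on $E$ form a uniform subspace of $\mathbb C^{A\setminus E}$ of dimension $\nu-|E|$, and one of them has zero set exactly $E$.

**Proposition 1.** *The following statements hold:*

(a) (Koteljanskii [19].) *The principal minors of a positive definite matrix satisfy $\det X_{I\cup I'}\det X_{I\cap I'}\le\det X_I\det X_{I'}$.*

(b) (Chebotarev; see [20].) *For a prime $P$, any set of characters of $\mathbb Z/P\mathbb Z$ spans a uniform subspace of $\mathbb C^P$.*

(c) (Rado [21].) *Let $E_j$, $j\in A$, be finitely many finite families of vectors. The largest rank obtained by choosing at most $c$ vectors from each family is*
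$$\min_{A'\subset A}\Big(\operatorname{rank}\bigcup_{j\in A'}E_j+c\,|A\setminus A'|\Big).$$

(d) (Bézout [22].) *A system of $r$ equations of degree at most two in $r$ unknowns has at most $2^r$ solutions with nonsingular Jacobian.*

We use three further facts. First, by Weyl's inequalities for singular values,
$$\#\{i:\sigma_i(X+E)>s/2\}\ge\#\{i:\sigma_i(X)>s\}-4\|E\|_F^2/s^2.\tag{3}$$

Second, a Euclidean ball of radius $R$ has volume at most $e^{\pi R^2}$ in every dimension. An $\ell^1$ ball of radius $R$ in $\mathbb R^r$ has volume at most $(2eR/r)^r$.

Third, every torus has cyclic subgroups $H_P$ of prime order $P\to\infty$ whose cosets equidistribute uniformly. Indeed, take a generator $g/P$ such that $n\cdot g\not\equiv0\pmod P$ for all nonzero integer vectors $n$ in a slowly growing cube, and apply Weyl's criterion.

**Lemma 2.** *Let $\Psi:\mathbb R^n\to\mathbb R^{n'}$ have degree at most two. Suppose that on a Borel set $Z$ the product of the $r$ largest singular values of $D\Psi$ is at least $\sigma>0$. Then*
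$$\operatorname{vol}Z\le 4^{n+n'}\sigma^{-1}\max_{|I|=r,\ |I'|=n-r}\operatorname{vol}\{(\Psi_I(z),z_{I'}):z\in Z\}.$$

**Proof.** There are at most $2^{n+n'}$ minors of order $r$. By the Cauchy–Binet formula, at each point of $Z$ one of them has modulus at least $\sigma2^{-(n+n')/2}$. Split $Z$ accordingly. On each part that minor is, up to sign, the Jacobian of a map $z\mapsto(\Psi_I(z),z_{I'})$. By proposition 1(d), this map has multiplicity at most $2^r\le2^{(n+n')/2}$ there. The change of variables formula gives the claim. □

## 3. A model for recovering the Gaussian data

### 3.1. Local equivalence

The magnitudes do not change when $f$ is multiplied by an orthogonal matrix. A patch-based denoiser reads only a bounded window around each pixel, so we allow one such matrix per window.

**Definition 3.** An image $v:G\to\mathbb R^k$ is *$(L,\eta)$-equivalent* to $f$ if, for all but $\eta M$ pixels $t$, there is $O_t\in O(k)$ such that $|v-O_tf|\le\eta$ throughout $t+\Lambda$. Windows with this property are called *good*.

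For $k=2$, the matrix $O_t$ is a constant phase, possibly combined with complex conjugation.

### 3.2. Proposed model and main results

Let $\mathcal A$ be a filter of finite support that nearly annihilates the frequencies in $S$. We look for directions that make the data nearly band-limited:
$$\min_{\varphi:G\to\mathbb R^k}\|\mathcal A(y\varphi)\|^2\quad\text{subject to }|\varphi(t)|=1\text{ for all }t.\tag{4}$$
This is a finite-range version of the error-reduction objective [23]. We treat two cases:

- **(A)** $k=2$ and $\alpha<1/2$;
- **(B)** $k<2^d$ and $a_i\le1/2$ for all $i$.

All constants may depend on $d$, $a$ and $k$.

**Theorem 4 (Stability).** *Assume* (A) *or* (B). *For all $K,L,\eta>0$ there are $\varepsilon>0$ and $m_0$ such that the following holds for $m\ge m_0$ and every $x\in V$ with $\|x\|_G\le K$. With probability at least $1-\eta$, every $f'\in V^\varepsilon$ with $\big\||f'|-|f|\big\|_G\le\varepsilon$ is $(L,\eta)$-equivalent to $f$.*

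**Theorem 5 (Linear-time recovery).** *Assume* (A) *or* (B). *For all $K,L,\eta>0$ there are $\varepsilon>0$, $m_0$, $C$ and an algorithm using at most $CM$ arithmetic operations and comparisons, with the following property. Let $m\ge m_0$, $x\in V$ and $\|x\|_G\le K$. With probability at least $1-\eta$, the output is $(L,\eta)$-equivalent to $f$ for every input $y\ge0$ with $\big\|y-|f|\big\|_G\le\varepsilon$.*

**Theorem 6 (Sharpness).** *Let $k=2$, $\alpha>1/2$ and $x=0$. There are $L$, $\eta>0$ and a prime $P$ such that, for all large multiples $m$ of $P$, every Borel function of $|f|$ is $(L,\eta)$-equivalent to $f$ with probability less than $1/2$.*

## 4. Stability analysis

Suppose that $f'$ has nearly the same magnitudes as $f$. We study the rank of the map $(h,h')\mapsto f\cdot h+f'\cdot h'$ on a variable box of frequencies. A volume argument shows that on $S$ this rank is at most $k$ times the size of the box. On slightly longer boxes, $f$ alone already attains $k$ times their size. Concavity then forces equality on very small boxes. There $h$ and $h'$ are nearly constant on windows, so $f'$ must be locally a linear function of $f$.

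### 4.1. The log-det function and the asymptotic rank

For $g:G\to\mathbb C^p$, let $J_g(b)$ be the operator
$$h\mapsto g\cdot h=\sum_{l=1}^pg_lh_l$$
on $\mathbb C^p$-valued functions whose frequencies lie in a box with $\lfloor b_im\rfloor$ consecutive frequencies along axis $i$. Its singular values do not depend on the position of the box, and $\|J_g(b)\|_F^2\le M\|g\|_G^2$. Define
$$r_g(b,s)=\frac{\#\{i:\sigma_i(J_g(b))>s\}}M,\qquad \Phi_g(b,s)=\frac{\log\det(I+s^{-2}J_g(b)^*J_g(b))}{M\log s^{-2}}.$$
There are at most $M$ nonzero singular values. Estimating their contributions one by one gives, for $0<s<s'<1$,
$$\Big(1-\frac{\log s'}{\log s}\Big)r_g(b,s')\le\Phi_g(b,s)\le r_g(b,s)+\frac{1+\|g\|_G^2}{\log s^{-2}}.\tag{5}$$

Now consider a sequence of such functions with $m\to\infty$ and $\|g\|_G$ bounded. We omit the index and write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter. By (5), we may define the *asymptotic rank*
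$$R_g(b)=\lim_{s\to0}\operatorname{Lim}r_g(b,s)=\lim_{s\to0}\operatorname{Lim}\Phi_g(b,s).$$
Adding a column changes the count of singular values by at most one. Hence $R_g$ is Lipschitz in $b$, and it does not depend on how the sides of the box are rounded.

**Lemma 7.** *The function $R_g(b)$ is concave in each $b_i$ separately.*

**Proof.** Take a box with side $n$ along axis $i$ and its translate by $n'$ along that axis, where $n'\le n$ and $n+n'\le m$. Their union and intersection are boxes with sides $n+n'$ and $n-n'$. In the Fourier basis, the four matrices $I+s^{-2}J^*J$ are principal submatrices of the one for the union. The two translates have equal determinants. Proposition 1(a) therefore gives midpoint concavity of $\Phi_g$ in the side length, and this passes to the continuous limit $R_g$. □

**Lemma 8.** *Let $g=(f,f')$, where $f$ and $f'$ have $k$ channels. Suppose that $R_g(a)\le k\alpha$, and that for some $\theta>0$*
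$$R_f(a+\theta e_i)=k\operatorname{vol}(a+\theta e_i),\qquad i=1,\dots,d.\tag{6}$$
*Then $R_g(b)=k\operatorname{vol}(b)$ whenever $b\le a$ coordinatewise.*

**Proof.** Full asymptotic column rank is inherited by smaller boxes. Hence
$$Q(b):=R_g(b)-k\operatorname{vol}(b)\ge R_f(b)-k\operatorname{vol}(b)=0$$
whenever $b\le a+\theta e_i$ for some $i$. In particular, $Q(a)=0$.

Suppose $Q(b_1,\dots,b_{i-1},a_i,\dots,a_d)=0$. As a function of its $i$th argument, $Q$ is concave and nonnegative on $[0,a_i+\theta]$, and it vanishes at the interior point $a_i$. So it vanishes on the whole interval. Induction on $i$ finishes the proof. □

**Lemma 9.** *Let $g$ be $\mathbb R^p$-valued, with $R_g(b)\le k\operatorname{vol}(b)$ for all small $b$. For $\lambda>0$, let $q(t)$ be the number of eigenvalues larger than $\lambda$ of*
$$\Gamma(t)=\sum_{u\in\Lambda}g(t+u)g(t+u)^{\mathrm T}.$$
*Then $\operatorname{Lim}M^{-1}\sum_tq(t)\le k$.*

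**Proof.** Take $b=(\beta,\dots,\beta)$, place the box in $[0,\beta]^d$, and let $n$ be its number of frequencies. Let $h_1,\dots,h_\kappa$ be an orthonormal basis of the spectral subspace of $J_g(b)^*J_g(b)$ for $[0,s^2]$. Then $\kappa=pn-Mr_g(b,s)$. The matrices $\Pi(t)=\sum_jh_j(t)h_j(t)^*$ satisfy
$$0\preceq\Pi(t)\preceq(n/M)I,\qquad\sum_t\operatorname{tr}\Pi(t)=\kappa.$$

Let $E=\{t:\operatorname{tr}\Gamma(t)\le U\}$. For $u\in\Lambda$ we have $\|h_j(\cdot+u)-h_j\|\le2\pi dL\beta$. Comparing $g(t+u)\cdot h_j(t)$ with $g(t+u)\cdot h_j(t+u)$ gives
$$\sum_{t\in E}h_j(t)^*\Gamma(t)h_j(t)\le\gamma:=2|\Lambda|\big(s^2+U(2\pi dL\beta)^2\big).$$
Outside $E$ we use $\operatorname{tr}\Pi(t)\le pn/M$. On $E$ we use
$$\operatorname{tr}\Pi(t)\le(p-q(t))\frac nM+\frac{\operatorname{tr}(\Gamma(t)\Pi(t))}\lambda.$$
Summing over $t$ and rearranging, we obtain
$$\frac1M\sum_{t\in E}q(t)\le\frac Mn\,r_g(b,s)+\frac{p\gamma}\lambda.$$
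The limit of the first term on the right is at most $k$. Let $s,\beta\to0$. Finally let $U\to\infty$, noting that the complement of $E$ has density at most $|\Lambda|\|g\|_G^2/U$. □

### 4.2. A second solution adds no rank

**Lemma 10.** *Let $K'\ge1$ and $s,\beta\in(0,1)$. There is $\varepsilon>0$ such that, for all large $m$ and every $x\in V$, the following event has probability at most $e^{-M}$: $\|f\|_G\le K'$, and some $f'\in V^\varepsilon$ satisfies*
$$\big\||f'|-|f|\big\|_G\le\varepsilon,\qquad r_{(f,f')}(a,s)>k\alpha+4\beta.$$

**Proof.** Let $\mathcal B\subset V$ be the set of such $f$. It is semialgebraic, and we may assume it is nonempty. Constants $C$ below do not depend on $\varepsilon$ or $m$. Take $\varepsilon$ so small that $4\varepsilon^2/s^2\le\beta$ and $D':=\dim V^\varepsilon\le(k\alpha+\beta)M$ for large $m$.

In orthonormal coordinates on $V\times V^\varepsilon$, consider the quadratic map
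$$\Psi(f,f')=\tfrac12(|f|^2-|f'|^2)\in\mathbb R^G.$$
Its differential is $(h,h')\mapsto f\cdot h-f'\cdot h'$. Up to rounding of the box, the restriction to $V\times V$ has the singular values of $J_{(f,f')}(a)$.

Put $r=\lceil(k\alpha+2\beta)M\rceil$. Let $Z$ be the set of points of norm at most $C\sqrt M$ at which $\|\Psi\|_{\ell^1}\le C\varepsilon M$ and $D\Psi$ has at least $r$ singular values above $s/2$.

Let $f\in\mathcal B$ with witness $f'$, and let $u\in V^\varepsilon$ satisfy $\|u\|_G\le\varepsilon$. Replacing $f'$ by $f'+u$ changes $D\Psi$ by at most $\varepsilon\sqrt M$ in Frobenius norm. By (3) and the Cauchy–Schwarz inequality, $(f,f'+u)\in Z$. In particular $r\le M$. These $u$ form a ball containing a cube of side $2\varepsilon/\sqrt k$, so
$$\operatorname{vol}Z\ge C^{-M}\varepsilon^{D'}\operatorname{vol}\mathcal B.$$

On the other hand, lemma 2 and the volume bounds of section 2.2 give $\operatorname{vol}Z\le C^M\varepsilon^r$. Hence $\operatorname{vol}\mathcal B\le(C\varepsilon^\beta)^M$. The density of $f$ on $V$ is at most one, so a small $\varepsilon$ gives the claim. □

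### 4.3. Full rank on a longer box

It remains to establish (6). It is essential that only one side of the box is lengthened. If all sides were lengthened, the pairs $(f_2g,-f_1g)$ with slowly varying $g$ would give a kernel of dimension proportional to $M$. This is why we need $d\ge2$.

We first construct deterministic examples. Let $T_b=\prod_i[0,b_i)$. A *$(b,\gamma)$-template* is a trigonometric polynomial $f^0:\mathbb Z^d\to\mathbb C^k$ with two properties:

- its frequencies lie in $H\cap S$ for a finite subgroup $H\subset\mathbb T^d$;
- for every coset $H'$ of $H$, the map $h\mapsto f^0\cdot h$ on trigonometric polynomials with frequencies in $H'\cap T_b$ has rank at least $(k\operatorname{vol}(b)-\gamma)|H|$.

**Lemma 11.** *Assume* (A) *or* (B). *There is $\theta>0$, with $a_i+\theta<1$ for all $i$, such that $(a+\theta e_i,\gamma)$-templates exist for every $i$ and every $\gamma>0$.*

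**Proof.** It suffices to treat $i=1$ and all sufficiently small $\theta$. For a large integer $\mu$ put
$$n=\lfloor a_1\mu\rfloor-3,\qquad n^+=\lfloor(a_1+\theta)\mu\rfloor,\qquad c=\min(\mu-n^+,n).$$
The first factor of $H$ will be $\mu^{-1}\mathbb Z/\mathbb Z$, and we write $z=e^{2\pi it_1/\mu}$. Multiplying $f^0$ or $h$ by a character does not change the rank. We may therefore take $f^0$ of degree at most $n$ in $z$, restrict $h$ to degree less than $n^+$, and compute modulo $z^\mu-1$.

*Case* (A). Let $\alpha'=a_2\cdots a_d$. Take $H=(\mu^{-1}\mathbb Z/\mathbb Z)\times H_P$, with $H_P\subset\mathbb T^{d-1}$ as in section 2.2. Put $\nu=\lfloor(\alpha'-\gamma')P\rfloor$, with $\gamma'$ small and $P$ large.

A function with frequencies in $H$ is a list of $P$ polynomials in $z$, which we call its rows. By equidistribution and proposition 1(b), the coefficients of each channel of $f^0$ may be chosen freely in a uniform space $W_0\subset\mathbb C^P$ of dimension $\nu$. Likewise, we may restrict the coefficients of $h$ to a uniform space $W$ of dimension $\nu$, which depends on the coset.

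Only finitely many $W$ occur, and maximal rank is a Zariski-open condition on $f^0$. It is therefore enough to find, for each $W$, an $f^0$ whose kernel has dimension $O(\mu)$, with a constant depending only on $a$. The rank is then at least $2n^+\nu-O(\mu)$, which suffices for small $\gamma'$ and large $\mu,P$.

If $\alpha'\le1/2$, take $f^0_1,f^0_2\in W_0$ independent of $z$, with disjoint zero sets of size $\nu-1$. If $f^0\cdot h=0$, each coefficient of $h_1$ and $h_2$ vanishes at $\nu-1$ prescribed places and so lies in a fixed line. The kernel has dimension at most $2\mu$.

Now let $\alpha'>1/2$. Put $\kappa=2\alpha'-1\in(0,1)$, $I=\lceil2/(1-\kappa)\rceil$ and $e=n^+-n$. Since $2\alpha'a_1<1$, for small $\theta$ and large $\mu$ we have
$$c\ge\kappa n^+,\qquad e\le(1-\kappa)c/2,\qquad Ie\le n.\tag{7}$$
Split the rows into sets $A_1,A_2$ of sizes $(P\pm1)/2$. For small $\gamma'$ and large $P$, both sizes are less than $\nu$.

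*Step 1: decoupling.* Write $f^0_l=p_l+\tau q_l$, where $p_l$ vanishes outside the rows $A_l$. Write $h_l=g_l+\tau h'_l$, where $g_l$ vanishes on $A_l$ and the coefficients of $h'_l$ lie in a fixed complement, in $W$, of the vectors vanishing on $A_l$. This complement restricts bijectively onto $\mathbb C^{A_l}$. As $\tau\to0$, the map $\tau^{-1}f^0\cdot h$ tends to
$$p_1h'_1+q_2g_2\ \text{ on }A_1,\qquad p_2h'_2+q_1g_1\ \text{ on }A_2.$$
Rank is lower semicontinuous, and these two systems have separate unknowns and parameters. So it suffices to bound the kernel of the first; the second is treated identically.

Write $A=A_1$ and drop the channel indices. Row by row, the system is
$$p_jh'_j+q_jg_j\equiv0\pmod{z^\mu-1},\qquad j\in A.\tag{8}$$
The $q_j$ may be any polynomials of degree at most $n$. The coefficients of $p$ and $g$ lie in uniform spaces $Y_0,Y\subset\mathbb C^A$, whose common dimension is $\nu'=\nu-|A_2|\le\kappa|A|$.

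*Step 2: reduction to interpolation.* For generic $p$, each $p_j$ has $n$ simple roots, none a $\mu$th root of unity. Select $c$ of them, let $s_j$ be the monic polynomial with these roots, and put $q_j=p_j/s_j$. Then (8) gives $s_jh'_j+g_j\equiv0$. The left side has degree less than $c+n^+\le\mu$, so it is zero. Thus $g$ determines $h'$, and $g_j$ vanishes at the selected roots.

The space of all $g$ has dimension $n^+\nu'$. For $A'\subset A$, let $\rho(A')$ be the rank of $g\mapsto(g_j\bmod p_j)_{j\in A'}$. This is the rank of the evaluations at all roots in the rows $A'$. By proposition 1(c), some selection leaves a kernel of dimension at most $Ie$, provided that
$$\rho(A')+c|A\setminus A'|\ge n^+\nu'-Ie\qquad\text{for all }A'\subset A.\tag{9}$$

*Step 3: proof of* (9). If $|A'|\le\nu'$, then $\rho(A')=n|A'|$. The left side of (9) is then at least $c|A|\ge n^+\nu'$.

If $\nu'<|A'|\le(1+\kappa)|A|/2$, then $\rho(A')\ge n\nu'$, and (7) gives $c|A\setminus A'|\ge e\nu'$.

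In the remaining case $|A'|-\nu'>|A'|/I$. Choose sets $D_1,\dots,D_I\subset A'$ of size $\nu'-1$ whose complements cover $A'$. Choose $\pi_i\in Y_0$ with zero set $D_i$, and $\pi_0\in Y_0$ without zeros. Among those $p$ whose rows have degree exactly $n$, the rank $\rho(A')$ is maximal generically. So we may bound it from below at the particular point
$$p=z^n\pi_0+\sum_{i=1}^Iz^{(i-1)e}\pi_i.$$

Suppose $g_j=p_ju_j$ for $j\in A'$, so that $\deg u_j<e$. By (7), the terms of $p$ contribute disjoint ranges of exponents to $p_ju_j$. Let $u\in\mathbb C^{A'}$ be one of the $e$ coefficient vectors of $(u_j)$. Then $\pi_iu$ is the restriction of an element of $Y$ vanishing on $D_i$. Hence $u|_{A'\setminus D_i}$ lies in a fixed line for each $i$, and $u$ lies in a space of dimension at most $I$. The rows in $A'$ determine $g$, so $\rho(A')\ge n^+\nu'-Ie$. This proves (9) and case (A).

*Case* (B). Put $p=2^{d-1}$ and $H=(\mu^{-1}\mathbb Z/\mathbb Z)^d$. We construct an injective map for $k=2p-1$; smaller $k$ follow by deleting channels.

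For $i\ge2$, put $z_i=e^{2\pi it_i/\mu}$ and $n_i=\lfloor a_i\mu\rfloor-3$, and restrict $h$ to degree less than $n_i$ in $z_i$. Let $\omega_1,\dots,\omega_p$ be the monomials $\prod_{i\ge2}z_i^{\epsilon_in_i}$ with $\epsilon_i\in\{0,1\}$.

For small $\theta$ and large $\mu$ we have $pc\ge(p-1)n^+$. Choose polynomials $s_1,\dots,s_p$ of degree $c$ with $pc$ distinct roots in total. Label the roots by $1,\dots,p-1$, using each label at least $n^+$ times. Let $q_{jl}$ have degree less than $c$, equal one at the roots of $s_j$ with label $l$, and vanish at the other roots of $s_j$. Set
$$f^0_j=\omega_js_j\quad(j\le p),\qquad f^0_{p+l}=\sum_j\omega_jq_{jl}\quad(l<p).$$

Since $2n_i\le\mu$ and $c+n^+\le\mu$, the equation $f^0\cdot h=0$ implies the polynomial identities
$$s_jh_j+\sum_lq_{jl}h_{p+l}=0,\qquad j=1,\dots,p.$$
Hence each $h_{p+l}$ vanishes at $n^+$ values of $z$ and is zero. It follows that $h=0$. The rank is $kn^+n_2\cdots n_d$, which suffices for large $\mu$. □

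The next lemma lets us discard the clean image and all but a chosen component of the noise.

**Lemma 12.** *Let $u$ be a centred Gaussian element of $V\otimes\mathbb C$ whose law is invariant under multiplication by unit complex numbers. Suppose $\mathbb E\langle u+\bar u,h\rangle^2\le\|h\|^2$ for all $h\in V$. Let $F$ be the logarithm of a finite sum of squared moduli of homogeneous polynomials. Then $\mathbb EF(f)\ge\mathbb EF(u)$ for every $x\in V$.*

**Proof.** The covariance of $w$ dominates that of $u+\bar u$. So we may write $f=u+\bar u+f''$ with $f''$ independent of $u$. The function
$$\zeta\mapsto F(u+\zeta f''+\zeta^2\bar u)$$
is subharmonic, or identically $-\infty$, and it equals $F(u)$ at zero. For $|\zeta|=1$ it equals $F(\bar\zeta u+f''+\zeta\bar u)$, which has the law of $F(f)$. Take expectations in the sub-mean inequality. □

By the Cauchy–Binet formula, the lemma applies to $\log\det(I+s^{-2}J_g^*J_g)$ and to $\log\det(J_gJ_g^*)$, as functions of $g$.

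**Lemma 13.** *Assume* (A) *or* (B), *and let $b=a+\theta e_i$ with $\theta$ from lemma 11. For all $K,\gamma>0$ there is $s>0$ such that*
$$\mathbb E\,r_f(b,s)\ge k\operatorname{vol}(b)-4\gamma$$
*for all large $m$ and all $x\in V$ with $\|x\|_G\le K$.*

**Proof.** Assume $\gamma<1$. Let $f^0$ be a $(b,\gamma)$-template with subgroup $H$, and put $T=T_b$. Let $B$ be a large multiple of $|H|$. Tile $G$, apart from $o(M)$ pixels, by cubes $Q$ of side $B$ with corners in $B\mathbb Z^d$. Regard each cube as $(\mathbb Z/B\mathbb Z)^d$. Let $P_T^B$ be the direct sum of the projections of the cubes onto their frequencies in $T$, extended by zero.

Suppose $\xi$ has sup-norm distance at least $\beta$ from the complement of $T$. The usual bound on the Dirichlet kernel gives
$$\|(I-P_T)(1_Qe^{2\pi i\xi\cdot t})\|^2\le dB^{d-1}/(4\beta^2),\tag{10}$$
and the same holds with $S$ in place of $T$. Consequently, as $m\to\infty$ and then $B\to\infty$, the traces of $P_T$, $P_T^B$ and $P_TP_T^B$, divided by $M$, all tend to $\operatorname{vol}(b)$. Hence $\|P_T-P_T^B\|_F^2/M\to0$.

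Put $u_0=\sum_Q\chi_Q1_Qf^0$, with independent standard complex Gaussian variables $\chi_Q$. By (10), $\mathbb E\|u_0-P_Su_0\|_G^2=O(1/B)$. Also $\mathbb E|u_0(t)|^2$ is bounded independently of $B$. Therefore the operators
$$h\mapsto(P_Su_0)\cdot P_Th\qquad\text{and}\qquad h\mapsto u_0\cdot P_T^Bh$$
differ by an operator $E$ with $\mathbb E\|E\|_F^2/M\to0$ in the same double limit.

The second operator splits over the cubes and over the cosets of $H$. Each part is $\chi_Q$ times a matrix from a finite list that does not depend on $B$. Let $s_0>0$ bound the nonzero singular values in this list from below. Since $\mathbb P(|\chi_Q|>\sqrt\gamma)\ge1-\gamma$, the expected number of singular values above $\sqrt\gamma s_0$ is at least $(k\operatorname{vol}(b)-2\gamma-o(1))M$. By (3), we can fix $B$ so that, for large $m$,
$$\mathbb E\,r_{P_Su_0}(b,\sqrt\gamma s_0/2)\ge k\operatorname{vol}(b)-3\gamma.$$

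Let $u=c_0P_Su_0$, where $c_0>0$ and $2c_0^2B^d\max|f^0|^2\le1$. Then $u$ satisfies the assumptions of lemma 12, so $\mathbb E\Phi_f(b,s)\ge\mathbb E\Phi_u(b,s)$. Apply the right inequality in (5) to $f$ and the left one to $u$, and take $s$ small. □

### 4.4. Proof of theorem 4

We may enlarge $L$ so that $|\Lambda|\ge k(k+1)/2$. There is then a nonzero polynomial $\Delta$ on $(\mathbb R^k)^\Lambda$ with the following property: where $\Delta\ne0$, the matrices $f(u)f(u)^{\mathrm T}$, $u\in\Lambda$, span all symmetric matrices.

By (2), the windows of $w$ have uniformly bounded densities for large $m$. The windows of $x$ lie in a fixed bounded set, apart from a fraction that can be made arbitrarily small. Hence the expected fraction of windows of $f$ with $|\Delta|<\gamma$ tends to zero with $\gamma$, uniformly in $x$ and large $m$.

Suppose the theorem is false. Then there is a sequence with $m\to\infty$, $\varepsilon\to0$ and $\|x\|_G\le K$, along which an admissible but non-equivalent $f'$ exists with probability greater than $\eta$. Put $K'=K+2\sqrt k$, so that $\mathbb P(\|f\|_G\le K')\to1$.

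For each integer $q\ge2$, use lemmas 10 and 13, the preceding observation and Markov's inequality. They give $s_q,\gamma_q>0$ such that, far enough along the sequence, the following hold together with probability at least $1-\eta2^{-q}$:

1. $r_f(a+\theta e_i,s_q)\ge k\operatorname{vol}(a+\theta e_i)-1/q$ for all $i$;
2. $r_{(f,f')}(a,1/q)\le k\alpha+4/q$ for every admissible $f'$;
3. at most a fraction $1/q$ of the windows of $f$ have $|\Delta|<\gamma_q$.

The exceptional probabilities sum to at most $\eta/2$. So we can select a deterministic sequence of admissible, non-equivalent pairs $g=(f,f')$ with $\|f\|_G\le K'$, such that for every $q$ these three properties hold eventually.

Properties 1 and 2 give (6) and $R_g(a)\le k\alpha$. Lemmas 8 and 9 therefore apply.

Consider the law of the window of $g$ at a uniformly random pixel. These laws are tight, so they have a weak limit $\pi$ along the ultrafilter. Under $\pi$ we have $|f'|=|f|$ on $\Lambda$ almost surely. By property 3, also $\Delta(f)\ne0$ almost surely, so the Gram matrix $\Gamma$ has rank at least $k$. The number of eigenvalues above $\lambda$ is lower semicontinuous, so lemma 9 with $\lambda\to0$ gives $\mathbb E_\pi\operatorname{rank}\Gamma\le k$.

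Thus $\operatorname{rank}\Gamma=k$ almost surely. This means that $f'=Of$ on $\Lambda$ for some $k\times k$ matrix $O$. Equality of the magnitudes gives $f(u)^{\mathrm T}(O^{\mathrm T}O-I)f(u)=0$ for all $u\in\Lambda$, and hence $O\in O(k)$.

The set of windows on which $|f'-Of|<\eta$ for some $O\in O(k)$ is open and has $\pi$-measure one. So the fraction of good windows tends to one along the ultrafilter. This contradicts non-equivalence. □

## 5. Rician noise removal via the proposed model

### 5.1. Proposed algorithm

By theorem 4, any good approximate solution of (4) will do. Since $\mathcal A$ has finite support, one can be found block by block, using Baker's shifting technique [24].

Let $\varepsilon_0$ be given by theorem 4 for $(K,L,\eta/2)$, and let $0<\varepsilon<1$ be small. By Fejér's theorem there is a real even trigonometric polynomial $\psi$ with
$$0\le\psi\le1,\qquad\psi\le\varepsilon\text{ on }S,\qquad\psi\ge1/2\text{ outside }S^{\varepsilon_0}.$$
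Let $\mathcal A$ be the convolution with symbol $\psi$, and let $\ell$ be its radius. Fix a finite $\varepsilon$-net $\mathcal N$ of the unit sphere of $\mathbb R^k$ and an integer $B\ge d(4\ell+2)/\varepsilon^2$.

For $0\le o<B$, cut every axis at the coordinates $o+jB$ with $0\le j<\lfloor m/B\rfloor$. This divides $G$ into blocks of side less than $2B$. Let $\partial_o$ be the set of pixels within distance $2\ell$ of a cut.

**Algorithm 1.** Blockwise recovery.

> **Input:** magnitudes $y$
> 1: Choose $o$ minimizing $\|1_{\partial_o}y\|$
> 2: **for** each block $Q$ **do**
> 3: Let $Q^\circ$ be the set of pixels whose $\ell$-neighbourhood lies in $Q$
> 4: Find $\varphi\in\mathcal N^Q$ minimizing $\|1_{Q^\circ}\mathcal A(y\varphi)\|$ by exhaustive search
> 5: **end for**
> **Output:** $v=y\varphi$

**Proof of theorem 5.** The parameters do not depend on $m$, so the cost is $O(M)$. For large $m$, with probability at least $1-\eta$, the conclusion of theorem 4 holds and $\|f\|_G\le K'=K+2\sqrt k$. We work on this event.

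Round the directions of $f$ to $\varphi^*\in\mathcal N^G$. Then $\|y\varphi^*-f\|_G\le2\varepsilon K'$, so $\|\mathcal A(y\varphi^*)\|_G\le3\varepsilon K'$. By line 4, the restriction of $\mathcal Av$ to $\bigcup Q^\circ$ obeys the same bound.

The remaining values of $\mathcal Av$ depend only on $v|_{\partial_o}$. Each pixel belongs to $\partial_o$ for at most $d(4\ell+2)$ offsets, so line 1 gives $\|1_{\partial_o}y\|_G\le\varepsilon\|y\|_G\le2\varepsilon K'$. Since $\|\mathcal A\|\le1$, we obtain $\|\mathcal Av\|_G\le5\varepsilon K'$.

Put $f'=P_{S^{\varepsilon_0}}v$. Then
$$\|v-f'\|_G\le10\varepsilon K',\qquad\big\||f'|-|f|\big\|_G\le11\varepsilon K'.$$
If $11\varepsilon K'\le\varepsilon_0$, then $f'$ is $(L,\eta/2)$-equivalent to $f$. The fraction of windows containing a pixel with $|v-f'|>\eta/2$ is at most $|\Lambda|(20\varepsilon K'/\eta)^2$. This is at most $\eta/2$ for small $\varepsilon$. □

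### 5.2. Application to denoising

Block matching is discontinuous, so closeness of the inputs does not guarantee closeness of the outputs. Adding a little independent noise resolves this. Below, $y\ge0$ is any random array with $\|y-|f|\|_G\le\varepsilon$, and $v$ is the output of algorithm 1 with suitable parameters.

**Corollary 14.** *Assume* (A) *or* (B). *For all $K,L,\eta>0$ there are $\varepsilon,\tau>0$ such that the following holds for large $m$ and $\|x\|_G\le K$. Let $\chi$ be independent standard white Gaussian noise. The laws of the $O(k)$-orbits of $(v+\tau\chi)|_{t+\Lambda}$ and $f|_{t+\Lambda}$ differ by at most $\eta$ in total variation, on average over $t$.*

**Proof.** By (2), we can fix $\tau$ so that the windows of $f+\tau\chi$ and $f$ differ by at most $\eta/2$ in total variation, uniformly in $x$. Apply theorem 5 with tolerance $\eta'$.

Condition on $f$ and $y$. On a good window, $O_t^{-1}(v+\tau\chi)$ and $f+\tau\chi$ are Gaussian with covariance $\tau^2I$, and their means differ by at most $\eta'\sqrt{|\Lambda|}$. The average probability that a window is not good is at most $2\eta'$. It suffices to take $2\eta'+\eta'\sqrt{|\Lambda|}/\tau\le\eta/2$. □

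Thus every measurable $O(k)$-invariant rule that reads one window has, for any loss in $[0,1]$, the same average risk on both data sets up to $\eta$.

For example, let $k=2$, $K\ge1$ and $|x|\le K$. Suppose each window contains a fixed group of disjoint patches whose clean complex $p\times q$ matrix has rank at most $r$, where $r\le p\le q$. Truncating the noisy matrix to rank $r$ gives a squared Frobenius error at most $8r$ times the squared spectral norm of the noise. The noise is a projection of white noise, so that squared norm has mean $O(q/\alpha)$. Taking moduli and clipping at $K$ gives an invariant rule. By corollary 14, the mean squared error $O(r/(\alpha p))$ per entry is attainable from zero-filled magnitudes.

With independent Rician entries, the worst-case error is at least of order $\sqrt{r/p}$. To see this, form $r$ groups of $l=\lfloor p/r\rfloor$ equal rows, with entries $0$ or $l^{-1/4}$. Each binary choice has $\chi^2$-divergence $B_0(l^{-1/2})^l-1\le e^{1/4}-1$, where $B_0$ is the modified Bessel function. Assouad's lemma then gives the bound.

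For real images, the local mean fixes the unknown phase, and we recover the image with real Gaussian noise. Write $\langle v\rangle_t$ for the mean of $v$ over $t+\Lambda$. Put $z(t)=v(t)\cdot\langle v\rangle_t/|\langle v\rangle_t|$, with $z(t)=0$ if the mean vanishes.

**Corollary 15.** *Assume* (A), *and let $K,\beta,\eta>0$. For every large $L$ there is $\varepsilon>0$ such that the following holds for large $m$. If $x$ is real, $|x|\le K$, and $\Omega=\{t:\langle x\rangle_t\ge\beta\}$, then with probability at least $1-\eta$,*
$$\frac1M\sum_{t\in\Omega}|z(t)-x(t)-w_1(t)|^2\le\eta.$$

**Proof.** Apply theorem 5 with tolerance $\eta'$. The value $z(t)$ is $O(2)$-invariant. On a good window with $t\in\Omega$ we therefore have
$$|z(t)-f_1(t)|\le\eta'+2|f(t)|\,(|\langle w\rangle_t|+\eta')/\beta.$$
The fourth moments of $f(t)$ are bounded, and $\mathbb E|\langle w\rangle_t|^4=O(|\Lambda|^{-2})$. So the right side has an arbitrarily small second moment for large $L$ and small $\eta'$.

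On the other windows, $|z-f_1|\le y+|f|$. On the event of theorem 5 they contribute at most $2\varepsilon^2+8(\eta'M^{-1}\sum_t|f(t)|^4)^{1/2}$. Markov's inequality finishes the proof. □

## 6. Sharpness of the threshold

**Proof of theorem 6.** For $g:G\to\mathbb C^2$, let $J_g$ now denote $h\mapsto g\cdot h$ on $V\otimes\mathbb C$. Thus $J_f$ is the complexified differential of $\Psi(f)=|f|^2/2$. Constants $C$ do not depend on $L$, $\eta$ or $m$.

*Step 1: the Jacobian is not too small.* Since $\alpha>1/2$, there is a subgroup $H_P\subset\mathbb T^d$ of odd prime order, all of whose cosets meet $S$ in at least $(P+3)/2$ points. Split its dual group into sets $A_1,A_2$ of sizes $(P\pm1)/2$. By proposition 1(b), there are $f^0_l$ with frequencies in $H_P\cap S$ and support exactly $A_l$.

On each coset, the admissible $h_l$ take arbitrary values on $A_l$. Hence $h\mapsto f^0\cdot h$ is onto on each coset. Only finitely many matrices occur, so $J_{f^0}J_{f^0}^*\succeq s_0^2I$ for all multiples $m$ of $P$, with a fixed $s_0>0$.

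Let $\chi$ be a circular complex Gaussian field of unit variance, with flat spectrum on a small fixed cube around zero. If the cube and $c_0>0$ are small enough, then $u=c_0\chi f^0$ satisfies the assumptions of lemma 12. Therefore
$$\mathbb E\log\det(J_fJ_f^*)\ge\mathbb E\sum_t\log|c_0s_0\chi(t)|^2\ge-CM.$$
Also $\log\det(J_fJ_f^*)\le\|J_f\|_F^2\le M\|f\|_G^2$. Apply Markov's inequality to $\|f\|_G^2$ and to $M\|f\|_G^2-\log\det(J_fJ_f^*)$. With probability at least $3/4$,
$$\|f\|_G\le C,\qquad\det(J_fJ_f^*)\ge e^{-CM}.\tag{11}$$

*Step 2: counting.* Suppose an estimator succeeds with probability at least $1/2$. Let $Z\subset V$ be the set on which it succeeds and (11) holds. Since the density of $f$ is at most one, $\operatorname{vol}Z\ge1/4$.

Fix $y$, and hence the output $v$. Consider $f\in Z$ with $|f|=y$. Fix a packing of $G$ by $\lfloor m/(2L+1)\rfloor^d$ disjoint windows. By averaging, some translate of it has good windows covering all but $2\eta M$ pixels, if $m$ is large. Specify:

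- this translate and its set of good windows;
- the matrix $O_t$ of each of these windows, to accuracy $\eta$;
- the direction of $f$ at each remaining pixel, to accuracy $\eta$.

These data determine $f$ to within $C\eta\sqrt M$. So the set of such $f$ is covered by at most $C^M\eta^{-(|\Lambda|^{-1}+2\eta)M}$ balls of that radius.

The projection of one ball onto any $2N-M$ orthonormal coordinates of $V$ has volume at most $C^M\eta^{2N-M}$. Moreover, $\Psi(Z)$ lies in an $\ell^1$ ball of volume $C^M$. Lemma 2 with $r=M$, together with Fubini's theorem, gives
$$\tfrac14\le C^M\eta^{(2\alpha-1-|\Lambda|^{-1}-2\eta-o(1))M}.$$
This is false for large $m$ once $L$ is large and $\eta$ is small. □

## 7. Conclusion

For images in dimension at least two with rectangular k-space and zero filling along every axis, two pixels per k-space sample is the threshold for locally recovering the Gaussian data from Rician magnitudes. Above it, at bounded signal-to-noise ratio, recovery holds with high probability, at a precision independent of the image size, and in linear time. Local invariant denoisers then lose arbitrarily little from the absence of the phase. Below the threshold, this recovery fails for infinitely many image sizes. Under twofold zero filling, the positive result also covers 3D root-sum-of-squares data from up to three coils.

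We have not treated the critical ratio itself, several coils at intermediate zero-filling factors, or recovery up to a single global phase. Explicit bounds on the required precision and a practical solver for model (4) also remain open.
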